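\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\err}{err}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\mathsf{e}}
\newcommand{\op}{\mathrm{op}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}

\title{Continuous Neural Decomposition: Exact Width Thresholds for Polynomial Activation Networks That Vary Continuously with the Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-layer networks with degree two polynomial activations can be trained to global optimality by solving a semidefinite program and decomposing its solution into neurons. Given enough samples, that solution varies continuously with the labels. We ask whether the neurons can do so too, and how many are needed. In input dimension $d\ge3$ we prove that the answer is exactly $2d$, and exactly $2d-2$ for the quadratic activation. The upper bounds come from an explicit continuous version of Neural Decomposition. The lower bounds come from characteristic classes, and they hold even if neurons may be permuted, merged and split. Continuity costs much more when the optimal networks are small. Teachers with three neurons force width $d+1$ on every continuous learner, and the width $O(\sqrt n)$ that suffices for any single problem with $n$ samples becomes $\Theta(n)$. For a random three-neuron teacher, a continuous learner whose predictor is $L$-Lipschitz in the teacher needs width $\Omega(d/L^2)$, and this is tight. For generic activations of degree three or more, continuous optimal training is impossible at every width.
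\end{abstract}

\section{Introduction}

We study how the neurons of a globally optimal two-layer network depend on the training labels. The networks are $f(x)=\sum_{j=1}^m\sigma(x^Tu_j)\alpha_j$ with $\sigma(t)=at^2+bt+c$, and the training problem is
\begin{align}\label{eq:train}
\min_{\alpha_j\in\R,\ \|u_j\|_2=1}\ \sum_{i=1}^n\big(f(x_i)-y_i\big)^2+\beta\sum_{j=1}^m|\alpha_j| .
\end{align}
Bartan and Pilanci \cite{BP} showed that for large enough $m$ this problem is equivalent to a semidefinite program (SDP). They recover optimal neurons from the SDP by a procedure called Neural Decomposition, and they point to robustness and reproducibility as advantages of the convex approach.

These advantages belong to the matrix that solves the SDP, and they need not pass to the neurons. A matrix typically has a continuum of decompositions. Neural Decomposition picks one through an eigenbasis and a sequence of sign tests, so a tiny change of the labels can produce a very different hidden layer. This matters whenever the hidden layer is used on its own, as in the layerwise training proposed in \cite{BP}. We therefore ask:
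\begin{quote}
\emph{Can optimal neurons be chosen continuously in the labels, and at what width?}
\end{quote}

The question also concerns backpropagation. Fix an initialization, a schedule of minibatches and a number of steps, and take proximal gradient steps in the $\alpha_j$ and Riemannian gradient steps in the $u_j$. The final weights are then continuous in the labels. Our lower bounds apply to every such method.

Table \ref{tab} summarizes the answers. Its second column gives the width needed when each label vector is treated separately, and its third column gives the width needed under continuity.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Setting & One problem & Continuously & Thm\\\hline
Degree two polynomial & at most $d+2$ & exactly $2d$ & \ref{thm:main}\\\hline
Quadratic & $d$ & exactly $2d-2$ & \ref{thm:quad}\\\hline
Three planted neurons & $3$ & exactly $d+1$ & \ref{thm:three}\\\hline
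$n$ samples, worst case & $O(\sqrt n)$ & $\Theta(n)$ & \ref{thm:few}\\\hline
Generic degree $k\ge3$ & finite & impossible & \ref{thm:high}\\\hline
\end{tabular}
\caption{Width of optimal networks in dimension $d\ge3$. The fourth row refers to networks within an arbitrarily small tolerance of the optimum.}
\label{tab}
\end{table}

\subsection{Overview of Our Contributions}
\begin{itemize}
\item We construct a continuous Neural Decomposition with $2d$ neurons and prove that no continuous method attains the optimum with fewer. For $\sigma(t)=t^2$ the threshold is $2d-2$.
\item We show that every continuous learner of width at most $d$ has constant test error on some teacher with three neurons, however many samples it sees.
\item We give an explicit data set on which every problem has an optimal network with $O(\sqrt n)$ neurons, while continuous training needs more than $n/8$. Hence the Barvinok--Pataki rank bound has no continuous analogue.
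\item We prove that random initialization does not remove the obstruction. To learn most three-neuron teachers at width $m$, the predictor must have Lipschitz constant of order $\sqrt{d/m}$, and this order suffices.
\item We show that two is the largest degree for which the Neural Cone of \cite{BP} has a continuous optimal decomposition of any width.
\end{itemize}

\subsection{Prior Work}
The closest work is \cite{BP}, which decomposes one SDP solution at a time into at most $2(d+1)$ neurons. The plane rotations used there and in Section \ref{sec:decomp} go back to Sturm and Zhang \cite{SZ}. The rank bounds of Barvinok \cite{Bar} and Pataki \cite{Pat}, and the Carath\'eodory numbers of moment cones \cite{DS,DK}, also count atoms for one point at a time.

Kainen, K\r{u}rkov\'a and Vogt \cite{KKV} showed that best approximation by networks of fixed width is discontinuous because the model class is not convex. Petersen, Raslan and Voigtlaender \cite{PRV} showed that nearby network functions need not have nearby weights. In our setting the optimal function is continuous and exactly representable, and the issue is the width at which the neurons can follow it.

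DeVore, Howard and Micchelli \cite{DHM} used the Borsuk--Ulam theorem to bound the number of parameters in continuous approximation schemes, and Yarotsky \cite{Yar} applied this idea to gradient flow. Those bounds do not exceed the dimension of the target family. Since a neuron has $d$ parameters, they can give about $d/2$ neurons in the first row of Table \ref{tab} and a constant in the third. Dym, Lawrence and Siegel \cite{DLS} proved that continuous canonicalization is impossible for several group actions and repaired it with weighted frames, which are continuous families of finitely supported measures. Our notion of continuity is of the same kind. Delzell \cite{Del} studied sums of squares that depend continuously on a form. He found that they exist for quadratic forms and not for quartics, which parallels Section \ref{sec:high}.

Several tools are borrowed. Bounding the number of generating sections of a bundle by characteristic classes is classical \cite{MS}, and Euler classes on Grassmannians of planes appear in topological versions of Dvoretzky's theorem \cite{Mil,BIT}. Lemma \ref{lem:conc} adapts an argument of Schechtman \cite{Sch} from spheres to Grassmannians. Lemma \ref{lem:data} follows the antidiagonal constructions of deterministic matrix recovery \cite{Kech}.

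\subsection{Notation}
Throughout, $d\ge3$ and $\beta>0$. We assume $ab\ne0$ except in Sections \ref{sec:quad} and \ref{sec:high}. The data matrix $X$ has rows $x_1,\dots,x_n\in\R^d$, and $\mathcal U$ is the unit sphere of $\R^d$. We put $\hat u=(u,1)$ and $G=\diag(I_d,-1)$. A symmetric matrix of order $d+1$ is partitioned as $Z=\left[\begin{smallmatrix}Z_1&Z_2\\Z_2^T&Z_4\end{smallmatrix}\right]$ with $Z_4\in\R$. The positive and negative parts of a symmetric matrix $D$ are $D_\pm\succeq0$. The orthogonal projector onto a subspace $W$ is $P_W$, and $\#\nu$ is the number of atoms of a measure $\nu$. The letter $K$ denotes absolute constants.

\subsection{Preliminaries on Characteristic Classes}
Cohomology means \v Cech cohomology with rational coefficients, and all base spaces are compact and metrizable. For a $k$-dimensional Euclidean space $V$, let $\Gamma(V)$ be the manifold of oriented planes in $V$, which has dimension $2k-4$. We write $\Gamma=\Gamma(\R^d)$. Let $\gamma$ and $\gamma^\perp$ be the oriented bundles over $\Gamma$ with fibres $W$ and $W^\perp$, and let $\eu\in H^2(\Gamma)$ be the Euler class of $\gamma$. We use the following standard facts.
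\begin{enumerate}
\item[(T1)] If $V\subseteq\R^d$ has dimension $k\ge2$, then $\eu^{k-2}\ne0$ on $\Gamma(V)$. Indeed, $\Gamma(V)$ is a smooth quadric in $\mathbb{CP}^{k-1}$, and $\pm\eu$ is its hyperplane class.
\item[(T2)] If an oriented plane bundle embeds in the trivial bundle of rank $k\ge2$, then the $(k-1)$st power of its Euler class vanishes, because the bundle is pulled back from $\Gamma(\R^k)$. If it is stably trivial, then the square of its Euler class vanishes, because this square is the first Pontryagin class \cite[\S15]{MS}.
\item[(T3)] If a space is the union of closed sets $A$ and $B$, then the product of a class vanishing on $A$ and a class vanishing on $B$ is zero.
\item[(T4)] The quotient map by a finite group action is injective on cohomology \cite[Theorem III.7.2]{Bre}. A continuous surjection with contractible fibres is an isomorphism on cohomology, by the Vietoris--Begle theorem \cite[Theorem 6.9.15]{Spa}.
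\end{enumerate}

\subsection{Paper Organization}
Section \ref{sec:lift} defines continuous training. Section \ref{sec:main} states the main theorem and proves its lower bound, and Section \ref{sec:decomp} proves its upper bound. Quadratic activations, planted models and higher degrees are treated in Sections \ref{sec:quad}, \ref{sec:three} and \ref{sec:high}. Four lemmas are proved in the appendix.

\section{Lifted Representations of Networks and Training Rules}\label{sec:lift}

A lower bound for continuous training should not depend on how the neurons are numbered. We therefore record a network as the pair $\mu=(\mu^+,\mu^-)$ of nonnegative measures $\mu^\pm=\sum_j\max(\pm\alpha_j,0)\,\delta_{u_j}$ on $\mathcal U$. Its \emph{width} is $\#\mu^++\#\mu^-$, and $\|\mu\|$ is the sum of the two masses. Its output and its objective value are
\[
f_\mu(x)=\int\sigma(x^Tu)\,d(\mu^+-\mu^-),\qquad J(\mu;y)=\|f_\mu(X)-y\|_2^2+\beta\|\mu\| .
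\]

\begin{definition}[\textbf{Continuous training rule}]
Fix $X$. A rule of width $m$ assigns to every $y\in\R^n$ a network $\mu(y)$ of width at most $m$. It is $\varepsilon$-optimal if $J(\mu(y);y)\le\min_\mu J(\mu;y)+\varepsilon$ for all $y$, where the minimum is over all widths. It is optimal if this holds with $\varepsilon=0$. A rule, or any other family of networks, is continuous if $\int g\,d\mu^+$ and $\int g\,d\mu^-$ vary continuously for every continuous $g:\mathcal U\to\R$.
\end{definition}

Continuous weights give a continuous rule. The definition also allows neurons to be renumbered, to merge, to split, and to appear or disappear with weight zero.

The lift of a measure is $\Psi(\nu)=\int\hat u\hat u^Td\nu$, and the lift of a network is $\Psi(\mu)=\Psi(\mu^+)-\Psi(\mu^-)$. Let
\[
\mathcal L=\{Z=Z^T:\tr(GZ)=0\},\qquad \mathcal K=\{Z\in\mathcal L:Z\succeq0\}.
\]
Neural Decomposition \cite[Section 4]{BP} shows that every $Z\in\mathcal K$ is the lift of a nonnegative measure with $\rank Z$ atoms. The mass of any such measure is $Z_4=\frac12\tr Z$. The cone $\mathcal K$ spans $\mathcal L$, so
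\begin{align}\label{eq:norm}
N(Z)=\min\{Z_4^++Z_4^-:\ Z=Z^+-Z^-,\ Z^\pm\in\mathcal K\}
\end{align}
is a norm on $\mathcal L$. It is the least $\|\mu\|$ among networks with lift $Z$. With $(\mathcal AZ)_i=ax_i^TZ_1x_i+bx_i^TZ_2+cZ_4$ we have $f_\mu(X)=\mathcal A\Psi(\mu)$, and the convex program of \cite{BP} reads
\begin{align}\label{eq:sdp}
\min_{Z\in\mathcal L}\ \|\mathcal AZ-y\|_2^2+\beta N(Z).
\end{align}
We call $X$ \emph{complete} if $\mathcal A$ is injective on $\mathcal L$. Equivalently, the functions $u\mapsto\sigma(x_i^Tu)$ span the polynomials of degree at most two on $\mathcal U$. Generic data are complete once $n\ge\dim\mathcal L=d(d+3)/2$.

For $Z\in\mathcal K$ define $\Cov(Z)=Z_1-Z_2Z_2^T/Z_4$, with $\Cov(0)=0$. This is continuous because $0\preceq\Cov(Z)\preceq Z_1$. If $\nu$ has barycenter $\bar u$, then $\Cov(\Psi(\nu))=\int(u-\bar u)(u-\bar u)^Td\nu$, which we call the covariance of $\nu$.

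The next lemma produces labels with a prescribed optimum. It holds for every continuous activation.

\begin{lemma}\label{lem:labels}
Let $q(u)=\sum_iv_i\sigma(x_i^Tu)$ satisfy $|q|\le1$ on $\mathcal U$, and let $\mu_0^\pm$ be supported on $\{q=\pm1\}$. For $y=f_{\mu_0}(X)+\frac\beta2v$, a network $\mu$ is optimal if and only if $f_\mu(X)=f_{\mu_0}(X)$ and $\mu^\pm$ is supported on $\{q=\pm1\}$.
\end{lemma}
\begin{proof}
We have $v^Tf_\mu(X)=\int q\,d(\mu^+-\mu^-)$ and $v^Tf_{\mu_0}(X)=\|\mu_0\|$. Expanding the square gives
\[
J(\mu;y)-J(\mu_0;y)=\|f_\mu(X)-f_{\mu_0}(X)\|_2^2+\beta\!\int(1-q)\,d\mu^++\beta\!\int(1+q)\,d\mu^-.\qedhere
\]
\end{proof}

\section{Continuous Training of Polynomial Activation Networks}\label{sec:main}

\begin{theorem}[Exact width for continuous optimal training]\label{thm:main}
Let $X$ be complete. There is a continuous optimal rule of width $2d$. There is also an $\varepsilon>0$, depending only on $X$, $\sigma$ and $\beta$, such that no continuous rule of width $2d-1$ is $\varepsilon$-optimal.
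\end{theorem}

We prove the lower bound here and the upper bound in the next section. The atoms of a continuous family of measures cannot always be numbered continuously. The first step is that passing to all possible numberings loses no rational cohomology. The proof is in the appendix.

\begin{lemma}[Numbering the neurons]\label{lem:number}
Let $(\nu_z)_{z\in Y}$ be a continuous family of nonnegative measures on $\mathcal U$ with at most $k$ atoms each, where $Y$ is compact and metrizable. Let
\[
\widetilde Y=\Big\{(z,w_1,\dots,w_k)\in Y\times(\R^d)^k:\ \sum_{j:\,w_j\ne0}\|w_j\|_2\,\delta_{w_j/\|w_j\|_2}=\nu_z\Big\}.
\]
Then $\widetilde Y$ is compact, and the projection $\pi:\widetilde Y\to Y$ is injective on cohomology. The same holds for measures on the projective space $\mathcal U/\{\pm1\}$.
\end{lemma}

\begin{lemma}[Few neurons force vanishing classes]\label{lem:vanish}
Let $Y\subseteq\Gamma$ be closed, and let $(\nu_W)_{W\in Y}$ be a continuous family of nonnegative measures with at most $k$ atoms each, where $k\ge2$.
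\begin{enumerate}
\item[(a)] If the covariance of $\nu_W$ is positive definite on $W$ for all $W\in Y$, then $\eu^{k-2}$ vanishes on $Y$.
\item[(b)] If it is positive definite on $W^\perp$ for all $W\in Y$, and $k=d$, then $\eu^2$ vanishes on $Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
In both cases $\nu_W\ne0$, so its barycenter $\bar u$ is continuous. Over $\widetilde Y$ consider the linear maps
\begin{align}\label{eq:embed}
x\longmapsto\big(x^T(w_j-\|w_j\|_2\,\bar u)\big)_{j=1}^k .
\end{align}
They vary continuously and take values in the hyperplane of $\R^k$ with coordinate sum zero. The kernel consists of those $x$ for which $x^Tu$ is constant on the atoms, so it is the kernel of the covariance.

In case (a), $\pi^*\gamma$ therefore embeds in the trivial bundle of rank $k-1$. For $k=2$ this means that $Y$ is empty. For $k\ge3$, (T2) gives $\pi^*\eu^{k-2}=0$.

In case (b), the oriented bundle $\pi^*\gamma^\perp$ of rank $d-2$ embeds in the trivial bundle of rank $d-1$. Its complement is an oriented line bundle, hence trivial. Thus $\pi^*\gamma^\perp$ is stably trivial. So is $\pi^*\gamma$, because $\gamma\oplus\gamma^\perp$ is trivial. Now (T2) gives $\pi^*\eu^2=0$.

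In each case Lemma \ref{lem:number} transfers the conclusion to $Y$.
\end{proof}

Next we build the labels. For $W\in\Gamma$ put
\[
q_W(u)=u^T(P_W-P_{W^\perp})u,\qquad Z_W^+=\diag\big(\tfrac12P_W,1\big),\qquad Z_W^-=\diag\big(\tfrac1{d-2}P_{W^\perp},1\big).
\]
The matrices $Z_W^\pm$ are lifts of probability measures on $W\cap\mathcal U$ and $W^\perp\cap\mathcal U$, which are the sets $\{q_W=\pm1\}$. Since $X$ is complete, we can choose coefficients $v_W$ for $q_W$ that depend linearly on $q_W$. The labels $y_W=\mathcal A(Z_W^+-Z_W^-)+\frac\beta2v_W$ are then continuous in $W$.

By Lemma \ref{lem:labels}, an optimal network for $y_W$ has $\mu^+$ supported in $W$, has $\mu^-$ supported in $W^\perp$, and has lift $Z_W^+-Z_W^-$. The first moments of $\mu^+$ and $\mu^-$ are equal and orthogonal, so they vanish. Their second moments are read off from the blocks on $W$ and $W^\perp$. Hence $\Psi(\mu^\pm)=Z_W^\pm$.

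It follows that for some $\varepsilon>0$, for every $W$, every $\varepsilon$-optimal network for $y_W$ satisfies
\begin{align}\label{eq:pd}
\Cov(\Psi(\mu^+))\succ0\text{ on }W,\qquad\Cov(\Psi(\mu^-))\succ0\text{ on }W^\perp .
\end{align}
Otherwise take counterexamples with $\varepsilon\to0$. Their lifts are bounded, since $\beta\|\mu\|\le\|y_W\|_2^2+\varepsilon$. The objective is a continuous function of $y$ and the two lifts. A subsequence of the triples $(W,\Psi(\mu^+),\Psi(\mu^-))$ therefore converges to some $(W,Z_W^+,Z_W^-)$. This is a contradiction, because \eqref{eq:pd} is an open condition that holds at the limit.

Now suppose that a continuous rule of width $2d-1$ is $\varepsilon$-optimal, and write $\mu_W=\mu(y_W)$. For $d\ge4$ let
\[
A=\{W:\#\mu_W^+\le d-2\},\qquad B=\{W:\#\mu_W^-\le d\}.
\]
These sets are closed, because a limit of measures with at most $k$ atoms has at most $k$ atoms. They cover $\Gamma$, because outside both the width is at least $(d-1)+(d+1)$. By Lemma \ref{lem:vanish}, $\eu^{d-4}$ vanishes on $A$ and $\eu^2$ vanishes on $B$. Then $\eu^{d-2}=0$ by (T3), which contradicts (T1).

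For $d=3$, condition \eqref{eq:pd} forces $\#\mu_W^-\ge2$, so $\#\mu_W^+\le3$ for all $W$. Lemma \ref{lem:vanish}(a) gives $\eu=0$, which again contradicts (T1). This proves the lower bound in Theorem \ref{thm:main}.

\section{Continuous Neural Decomposition}\label{sec:decomp}

\begin{theorem}[Continuous decomposition with $2d$ neurons]\label{thm:decomp}
There is a continuous family of networks $(\mu_Z)_{Z\in\mathcal L}$ of width at most $2d$ with $\Psi(\mu_Z)=Z$ and $\|\mu_Z\|=N(Z)$. For $Z\succeq0$ the width is at most $d+1$.
\end{theorem}

The family does not depend on the data or on the loss. For complete $X$ the program \eqref{eq:sdp} is strongly convex, so its solution $Z^*(y)$ is unique and continuous. The rule $y\mapsto\mu_{Z^*(y)}$ then gives the upper bound in Theorem \ref{thm:main}.

The construction has three ingredients. The first separates the two signs, and its proof is in the appendix.

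\begin{lemma}[Splitting]\label{lem:split}
The minimizer $(Z^+,Z^-)$ in \eqref{eq:norm} is unique and continuous in $Z$. The ranges of $\Cov(Z^+)$ and $\Cov(Z^-)$ are orthogonal.
\end{lemma}

\begin{remark}
In particular $\rank Z^++\rank Z^-\le d+2$. So no single problem needs $2d$ neurons, and the threshold in Theorem \ref{thm:main} is due to continuity.
\end{remark}

The second ingredient lets the two signs share a pair of neurons.

\begin{lemma}[Shared factorization]\label{lem:share}
There are continuous maps $D\mapsto U^\pm\in\R^{d\times d}$ on the symmetric $d\times d$ matrices such that $U^\pm(U^\pm)^T=D_\pm$ and $\rho^++\rho^-\le2$, where $\rho^\pm$ is the rank of the last two columns of $U^\pm$.
\end{lemma}
\begin{proof}
Let $T$ be the trailing $2\times2$ block of $D$. Put $R=D_+^{1/2}$ and $F=\diag(I_{d-2},T_+)$. Take a polar decomposition $FR=OH$, with $O$ orthogonal and $H\succeq0$, and set
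\begin{align}\label{eq:U}
U^+=(OR)^T .
\end{align}
Clearly $U^+(U^+)^T=D_+$.

Every nonzero $x\in\range R$ has $x^TDx>0$. Every $x\in\ker F$ has the form $(0,\xi)$ with $T_+\xi=0$, so $x^TDx=\xi^TT\xi\le0$. Hence $F$ is injective on $\range R$. It follows that $\ker H=\ker R$ and $\range H=\range R$. The equation $FR=OH$ determines $O$ on this range, so $OR$ does not depend on the choice of $O$.

The matrices $R$, $F$ and $H$ are continuous in $D$. If $D_l\to D$, then every limit point of the orthogonal factors $O_l$ is a polar factor of $FR$. Therefore $O_lR_l\to OR$, and $U^+$ is continuous.

Finally, $\range(OR)=\range(FR)\subseteq\R^{d-2}\times\range T_+$, so $\rho^+\le\rank T_+$. Applying the construction to $-D$ gives $U^-$ with $\rho^-\le\rank T_-$. These two ranks add up to at most $2$.
\end{proof}

The third ingredient turns a factorization into neurons of unit norm. A nonzero vector $z=(z_0,\zeta)\in\R^d\times\R$ with $z^TGz=0$ defines the atom $[z]=\zeta^2\delta_{z_0/\zeta}$, whose lift is $zz^T$. With $[0]=0$, this atom is continuous in $z$.

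Call a pair $(p,U)\in\R^{d+1}\times\R^{d\times k}$ \emph{admissible} if $p^TGp+\|U\|_F^2=0$. For such a pair we define a measure $\nu(p,U)$ recursively. If $U$ is zero or has no columns, then $\nu(p,U)=[p]$. Otherwise write $U=[w,\ U']$ and $\bar w=(w,0)$, and put
\begin{align}\label{eq:rot}
\begin{gathered}
s=\|U\|_F^2,\qquad h=p^TG\bar w,\qquad t=\frac{h+\sqrt{h^2+s\|w\|_2^2}}{s},\\
z=\frac{tp+\bar w}{\sqrt{1+t^2}},\qquad p'=\frac{p-t\bar w}{\sqrt{1+t^2}},\qquad\nu(p,U)=[z]+\nu(p',U').
\end{gathered}
\end{align}

\begin{lemma}[Rotations without pivoting]\label{lem:rot}
The measure $\nu(p,U)$ is well defined and continuous in the admissible pair $(p,U)$. It has at most $k+1$ atoms, and its lift is $pp^T+\diag(UU^T,0)$. If $k\ge2$ and the last two columns of $U$ have rank $\rho$, then it has at most $k-1+\rho$ atoms.
\end{lemma}
\begin{proof}
The number $t$ solves $-st^2+2ht+\|w\|_2^2=0$, which says that $z^TGz=0$. Moreover $zz^T+p'p'^T=pp^T+\bar w\bar w^T$. So $(p',U')$ is admissible, and the formula for the lift and the bound $k+1$ follow by induction on $k$.

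Continuity at pairs with $U\ne0$ also follows by induction. Suppose that $(p_l,U_l)\to(p,0)$. The masses are bounded, and every limit point of $\nu(p_l,U_l)$ is a nonnegative measure with lift $pp^T$. On the support of such a measure $\hat u$ is a multiple of $p$, so the measure is $[p]$. This proves continuity at $U=0$.

For the last claim, the first $k-2$ steps create at most $k-2$ atoms. If the recursion stops during these steps, it adds at most one more. Otherwise it adds a measure with at most three atoms whose lift has rank at most $1+\rho$. A line meets the sphere in at most two points, so the vectors $\hat u$ of up to three distinct atoms are linearly independent. This measure therefore has at most $1+\rho$ atoms.
\end{proof}

\subsection{Continuous Neural Decomposition Procedure}

\noindent\fbox{\parbox{0.96\textwidth}{
\textbf{Input:} $Z\in\mathcal L$.
\begin{enumerate}
\item \textbf{Split.} Take the minimizer $(Z^+,Z^-)$ of \eqref{eq:norm}. The SDP of \cite{BP} returns this pair directly.
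\item \textbf{Center.} Put $p^\pm=Z^\pm e_{d+1}/\sqrt{Z_4^\pm}$, or $p^\pm=0$ if $Z^\pm=0$. Put $D=\Cov(Z^+)-\Cov(Z^-)$.
\item \textbf{Factor.} Compute $U^+$ and $U^-$ by applying \eqref{eq:U} to $D$ and $-D$.
\item \textbf{Rotate.} Return $\mu_Z^\pm=\nu(p^\pm,U^\pm)$, computed by \eqref{eq:rot}.
\end{enumerate}}}

\begin{proof}[Proof of Theorem \ref{thm:decomp}]
By Lemma \ref{lem:split}, $D_\pm=\Cov(Z^\pm)$. Hence $Z^\pm=p^\pm(p^\pm)^T+\diag(U^\pm(U^\pm)^T,0)$, and the pairs $(p^\pm,U^\pm)$ are admissible because $\tr(GZ^\pm)=0$. The vectors $p^\pm$ are continuous, including at $Z^\pm=0$, since $p^\pm(p^\pm)^T\preceq Z^\pm$. The three lemmas now show that $\mu_Z$ is continuous and that $\Psi(\mu_Z^\pm)=Z^\pm$. In particular $\|\mu_Z\|=N(Z)$. The width is at most
\[
(d-1+\rho^+)+(d-1+\rho^-)\le2d .
\]
If $Z\succeq0$, then $Z^-=0$ and the width is at most $d+1$.
\end{proof}

\subsection{Merging and Splitting Are Necessary}
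One may ask for more, namely optimal networks whose numbered weights $\alpha_1(y),\dots,\alpha_m(y)$ are continuous. For complete $X$ this is impossible at every finite $m$.

To see this, apply Lemma \ref{lem:labels} with $q\equiv1$ to $\mu_0^+=(1-s)\delta_u+s\delta_{u'}$, where $0<s<1$ and $u'\ne u$. No third vector $\hat u''$ lies in the span of $\hat u$ and $\hat u'$, so $\mu_0$ is the only optimal network. Thus $s$ is the sum of a subset of the $\alpha_j$. As $u'\to u$, the labels tend to a vector $y_0$ that does not depend on $s$. Every $s\in(0,1)$ would then be one of the $2^m$ subset sums of the $\alpha_j(y_0)$, which is absurd.

\section{Quadratic Activation Networks}\label{sec:quad}

For $\sigma(t)=t^2$ the neurons $u$ and $-u$ coincide, so we take $\mu^\pm$ to be measures on $\mathcal U/\{\pm1\}$. The lift is $\int uu^Td(\mu^+-\mu^-)$, and $N$ is the nuclear norm. Problem \eqref{eq:train} is then equivalent to training with cubic regularization \cite[Section 5]{BP}. We call $X$ complete if the matrices $x_ix_i^T$ span the symmetric matrices.

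\begin{theorem}[Exact width for quadratic activation]\label{thm:quad}
Let $\sigma(t)=t^2$ and let $X$ be complete. There is a continuous optimal rule of width $2d-2$. For some $\varepsilon>0$, no continuous rule of width $2d-3$ is $\varepsilon$-optimal.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:share} to the solution $D=Z^*(y)$ of the convex program. For each nonzero column $w$ of $U^\pm$, give $\mu^\pm$ mass $\|w\|_2^2$ at the line through $w$. This network is continuous in $y$. Its lift is $D$ and its mass is $\tr D_++\tr D_-=N(D)$. Parallel columns give the same atom, so its width is at most $2(d-2)+\rho^++\rho^-\le2d-2$.

For the lower bound, use $q_W$ and the lifts $\frac12P_W$ and $\frac1{d-2}P_{W^\perp}$ as in Section \ref{sec:main}. The same argument gives \eqref{eq:pd} with second moments in place of covariances. In Lemma \ref{lem:vanish}, replace \eqref{eq:embed} by $x\mapsto(x^Tw_j)_j\in\R^k$. The trivial bundle now has rank $k$. So part (a) gives $\eu^{k-1}=0$ for $k\ge1$, and part (b) holds with $k=d-1$.

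Suppose that the width is at most $2d-3$. For $d\ge4$, the closed sets $\{\#\mu_W^+\le d-3\}$ and $\{\#\mu_W^-\le d-1\}$ cover $\Gamma$. The class $\eu^{d-4}$ vanishes on the first and $\eu^2$ vanishes on the second, contradicting (T3) and (T1). For $d=3$ we have $\#\mu_W^+\le2$ everywhere, so $\eu=0$, contradicting (T1).
\end{proof}

\section{Three Planted Neurons Require Width $d+1$}\label{sec:three}

We return to $ab\ne0$. For a plane $W$, place three neurons of weight $1/3$ at the vertices of an equilateral triangle on the unit circle of $W$. This teacher has lift $Z_W=\diag(\frac12P_W,1)$ and computes
\[
f_W(x)=\tfrac a2\|P_Wx\|_2^2+c .
\]
A \emph{continuous learner} is a continuous family of networks $\mu_W$ indexed by unoriented planes. Any continuous rule, on any data matrix, becomes one when it is given the labels $f_W(X)$.

We measure the error in the norm $\|Z\|_\circ=\|Z_1\|_\op+\|Z_2\|_2$ and put $\err(W)=\|\Psi(\mu_W)-Z_W\|_\circ$. The zero network has error $1/2$. The error bounds the test loss from below, with a constant that does not depend on $d$. Indeed, for standard Gaussian $x$ and $\Delta=\Psi(\mu_W)-Z_W$,
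\[
\E\big(f_{\mu_W}(x)-f_W(x)\big)^2\ \ge\ 2a^2\|\Delta_1\|_F^2+b^2\|\Delta_2\|_2^2\ \ge\ \frac{2a^2b^2}{2a^2+b^2}\,\err(W)^2 .
\]

\begin{theorem}[Continuous learning of three neurons]\label{thm:three}
There is a continuous learner of width $d+1$ with error zero. For a continuous learner of width $m$, where $2\le m\le d$, every $m$-dimensional subspace of $\R^d$ contains a plane $W$ with $\err(W)\ge1/2$.
\end{theorem}
\begin{proof}
The first claim is Theorem \ref{thm:decomp} applied to $Z_W\succeq0$. For the second, let $V$ be the subspace, and apply Lemma \ref{lem:vanish}(a) to $\mu_W^++\mu_W^-$ on $\Gamma(V)$. By (T1) its hypothesis fails at some $W\subseteq V$. So there are a unit vector $x\in W$ and a number $s\in[-1,1]$ with $x^Tu=s$ for every neuron $u$ of $\mu_W$. The lift $Z=\Psi(\mu_W)$ then satisfies $Z_1x=sZ_2$, and
\[
\tfrac12=\|\tfrac12P_Wx\|_2\le\|(Z_1-\tfrac12P_W)x\|_2+\|Z_2\|_2\le\err(W).\qedhere
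\]
\end{proof}

\subsection{No Continuous Barvinok--Pataki Bound}
Fix the optimal predictions in \eqref{eq:sdp}. What remains is an SDP in $(Z^+,Z^-)$ with $n+2$ equality constraints. By \cite{Pat}, it has a solution whose ranks satisfy $r(r+1)/2+r'(r'+1)/2\le n+2$. So every problem has an optimal network of width at most $2\sqrt{n+2}$. Under continuity the square root is lost.

\begin{theorem}[Continuous width is linear in the sample size]\label{thm:few}
For every $X$ with $n\ge2$ and every $\varepsilon>0$, there is a continuous $\varepsilon$-optimal rule of width $2\min\{d,n+1\}$. For every $d$ there are a data matrix with $n=8d-2$ rows and an $\varepsilon>0$ such that every continuous $\varepsilon$-optimal rule has width greater than $n/8$.
\end{theorem}

Let $\phi(t)=(1,t,\dots,t^{d-1})$. The data for the lower bound are
\begin{align}\label{eq:data}
0,\qquad\pm e_1,\dots,\pm e_d,\qquad\phi(t),\quad\phi(t)+\phi(2t),\quad\phi(t)+\phi(3t)\qquad(t=1,\dots,2d-1).
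\end{align}

\begin{lemma}\label{lem:data}
For the data \eqref{eq:data} there is a vector $v$ with $\sum_iv_i\sigma(x_i^Tu)=1$ on $\mathcal U$. For every plane $W$, the only $Z\in\mathcal K$ with $\mathcal AZ=\mathcal AZ_W$ is $Z_W$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:few}]
Use the data \eqref{eq:data} and the labels $y_W=f_W(X)+\frac\beta2v$. By Lemmas \ref{lem:labels} and \ref{lem:data}, every optimal network for $y_W$ has lift $Z_W$. By the compactness argument used for \eqref{eq:pd}, there is an $\varepsilon>0$ such that all $\varepsilon$-optimal networks for these labels have error below $1/2$. Theorem \ref{thm:three} then forces width at least $d+1>n/8$.

For the upper bound, the optimal value of \eqref{eq:sdp} is a finite convex function of $y$, hence continuous. A solution for one label vector is therefore $\varepsilon$-optimal on a neighborhood of it. Average these solutions with a partition of unity. By convexity the result is a continuous $\varepsilon$-optimal choice of $Z$, and Theorem \ref{thm:decomp} gives width $2d$.

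If $d>n+1$, first restrict the neurons to a subspace of dimension $n+1$ containing the samples. This does not change the optimal value, because every unit vector has the same inner products with the samples as some unit vector in that subspace.
\end{proof}

\subsection{Random Teachers and Randomized Learners}
Theorem \ref{thm:three} leaves open that the bad planes are rare. We show that they can be rare only if the predictor is sensitive to the teacher. Say that a learner has \emph{sensitivity} $L\ge1$ if
\[
\|\Psi(\mu_W)-\Psi(\mu_{W'})\|_\circ\le L\,\|Z_W-Z_{W'}\|_\circ=\tfrac L2\|P_W-P_{W'}\|_\op\qquad\text{for all }W,W'.
\]
This is a condition on the function computed. The neurons need only be continuous. For comparison, on the labels $y_W$ above, the SDP followed by the decomposition of \cite{BP} has error zero, sensitivity $1$ and width $3$, with discontinuous neurons.

\begin{theorem}[Width against sensitivity]\label{thm:avg}
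Let $W$ be a uniformly random plane.
\begin{enumerate}
\item[(a)] Every continuous learner of width $m\ge2$ and sensitivity $L$ has $\E\err(W)\ge\frac12-KL\sqrt{m/d}$.
\item[(b)] For $3\le m\le d+1$ there is a continuous learner of width $m$ and sensitivity $1+2\sqrt{d/(m-1)}$ whose error is zero with probability at least $1-K\exp(-m/K)$.
\end{enumerate}
\end{theorem}

Thus mean error at most $1/4$ requires $m=\Omega(d/L^2)$. For a randomized algorithm, (a) applies to each seed and each data matrix, so it holds with $\E L$ in place of $L$. The proof uses the following lemma, which is proved in the appendix.

\begin{lemma}\label{lem:conc}
Let $g$ be a function on planes with $|g(W)-g(W')|\le L\|P_W-P_{W'}\|_\op$. If $V$ is a uniformly random subspace of dimension $m$, where $2\le m\le d$, then $\E\max_{W\subseteq V}g(W)\le\E g(W)+KL\sqrt{m/d}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:avg}]
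(a) We may assume $m\le d$. The function $\err$ satisfies the hypothesis of Lemma \ref{lem:conc}, since $(L+1)/2\le L$. By Theorem \ref{thm:three}, its maximum over the planes in any $V$ is at least $1/2$.

(b) Let $k=m-1$, and let $S:\R^d\to\R^k$ keep the first $k$ coordinates. Let $s(W)$ be the second singular value of $SP_W$. Put $\tau=\frac12\sqrt{k/d}$ and $\theta(W)=\min\{1,s(W)/\tau\}$. When $s(W)>0$, take an orthonormal basis $B\in\R^{d\times2}$ of $W$ and set
\[
U=2^{-1/2}B\,(B^TS^TSB)^{-1/2}B^TS^T\in\R^{d\times k}.
\]
This matrix does not depend on the basis, is continuous in $W$, and satisfies $UU^T=\frac12P_W$. Let $\mu_W^+=\theta(W)\,\nu(e_{d+1},U)$, with $\mu_W^+=0$ when $s(W)=0$, and let $\mu_W^-=0$.

By Lemma \ref{lem:rot} the width is at most $m$ and the lift is $\theta(W)Z_W$. The learner is continuous, because its mass $\theta(W)$ tends to zero with $s(W)$. Since $|s(W)-s(W')|\le\|P_W-P_{W'}\|_\op$ and $\|Z_W\|_\circ=\frac12$, its sensitivity is $1+1/\tau$.

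The error is zero whenever $s(W)\ge\tau$. Realize $W$ as the range of a standard Gaussian matrix $M\in\R^{d\times2}$, so that $s(W)\ge s_{\min}(SM)/s_{\max}(M)$. By the tail bounds for Gaussian singular values \cite[Theorem 4.6.1]{Ver}, with probability at least $1-K\exp(-m/K)$ the numerator is at least $\frac34\sqrt k$ and the denominator is at most $\frac54\sqrt d$. Then $s(W)\ge\tau$.
\end{proof}

\section{Higher Degree Activations}\label{sec:high}

Let $\sigma$ be a polynomial of degree $k$ whose coefficients of $t^k$ and $t^{k-1}$ are nonzero. The functions $u\mapsto\sigma(x^Tu)$ then span all polynomials of degree at most $k$ on $\mathcal U$. A network function is thus described by its moments up to degree $k$, that is, by a point of the degree $k$ Neural Cone of \cite{BP}. We call $X$ complete if the functions $\sigma(x_i^Tu)$ already span these polynomials.

\begin{theorem}[No continuous decomposition beyond degree two]\label{thm:high}
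If $k\ge3$ and $X$ is complete, then there is no continuous optimal rule. This remains true if $\mu^\pm$ may be arbitrary finite nonnegative measures.
\end{theorem}
\begin{proof}
Fix coefficients $v$ for $q\equiv1$, and put $y(\nu)=f_\nu(X)+\frac\beta2v$ for a nonnegative measure $\nu$. The proof of Lemma \ref{lem:labels} applies to arbitrary measures. It shows that the optimal networks for $y(\nu)$ are the pairs $(\nu',0)$ where $\nu'$ has the same moments as $\nu$ up to degree $k$.

Let $u_0,\dots,u_k$ be a regular polygon on the unit circle of $\operatorname{span}(e_1,e_2)$. For $0\le\eta<\pi/2$ put
\[
w=u_0\cos\eta+e_3\sin\eta,\qquad\nu_\eta=\delta_w+\sum_{j=1}^k\delta_{u_j}.
\]
We claim that for $\eta>0$ the only choice of $\nu'$ is $\nu_\eta$. The cubic
\[
(e_3^Tu)^2(1-w^Tu)+\sum_{i\ge4}(e_i^Tu)^2
\]
is nonnegative on $\mathcal U$ and has integral zero, so $\nu'$ is supported on the circle together with $w$. The integral of $e_3^Tu$ shows that $w$ has mass one. The rest of $\nu'$ then integrates $\prod_{j=1}^k(1-u_j^Tu)$ to zero, so it is supported on $u_1,\dots,u_k$. Omitting one factor at a time determines these masses, which proves the claim.

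Letting $\eta\to0$, a continuous optimal rule must return $\nu_0$ for the labels $y(\nu_0)$. But all regular $(k+1)$-gons on the circle have the same moments up to degree $k$, and hence the same labels. The rule would have to return each of them.
\end{proof}

\section{Discussion}

For degree two activations, the continuity of the convex solution can be passed on to the neurons, and doing so takes exactly $2d$ of them. Relative to the size of the optimal network, the cost is largest when that network is small. In this regime convex training has a provable advantage over continuous iterations in weight space. It computes a stable predictor first and makes the discontinuous choice of neurons afterwards, so it can be narrow, accurate and stable at once. Theorem \ref{thm:avg} shows that no continuous learner can be all three.

Some quantitative questions remain. The tolerances $\varepsilon$ in Theorems \ref{thm:main}, \ref{thm:quad} and \ref{thm:few} come from compactness and are not explicit. We have not determined the best modulus of continuity in Theorem \ref{thm:decomp}. For networks with $C$ outputs and the $\ell_1$ penalty of \cite{BP}, decomposing each output separately gives width $2dC$, and we do not know how much can be saved by sharing neurons between outputs.

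\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:number}]
The measure $\|w\|_2\delta_{w/\|w\|_2}$, taken to be zero at $w=0$, is continuous in $w$. The masses of the $\nu_z$ are bounded. Hence $\widetilde Y$ is compact. The symmetric group $\mathfrak S_k$ permutes the $w_j$, and $\pi$ factors as
\[
\widetilde Y\longrightarrow\widetilde Y/\mathfrak S_k\longrightarrow Y .
\]
The second map is surjective. By (T4) it suffices to show that its fibres are contractible.

If $\nu_z=0$, the fibre is a point. Otherwise let $\nu_z=\sum_{i=1}^r\lambda_i\delta_{u_i}$ with distinct $u_i$ and $\lambda_i>0$. For each $i$, list in decreasing order the lengths of the $w_j$ that lie on the ray through $u_i$, padded with zeros. This is a continuous bijection, hence a homeomorphism, from the compact fibre onto the set of $r\times k$ arrays that have nonnegative nonincreasing rows, row sums $\lambda_i$, and at most $k$ nonzero entries.

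Move each row linearly to $(\lambda_i,0,\dots,0)$. The first entry of every row is already positive, so no new nonzero entry appears. This contracts the fibre.

For projective space, use the group of signed permutations and lines in place of rays. The fibres are the same sets of arrays.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:split}]
Choose a linear functional $\ell$ on $\mathcal L$ with $|\ell|\le N$ and $\ell(Z)=N(Z)$. Write $q(u)=\ell(\hat u\hat u^T)=u^TQu+g^Tu$ on $\mathcal U$, with $Q$ symmetric. Then $|q|\le1$. Let $S^\pm=\{u\in\mathcal U:q(u)=\pm1\}$. Represent any minimizer of \eqref{eq:norm} as $Z^\pm=\Psi(\nu^\pm)$. Then $\int(1-q)\,d\nu^++\int(1+q)\,d\nu^-=0$, so $\nu^\pm$ is supported on $S^\pm$.

Let $V^\pm$ be the span of the differences of points of $S^\pm$. We claim that $V^+\perp V^-$, and we may assume that both sets are nonempty. Each $u\in S^+\cup S^-$ is an extremum of $q$ on the sphere, so $Qu+\frac12g=\lambda_uu$ for some $\lambda_u$. For two such points,
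\[
q(u)-q(u')=(\lambda_uu+\lambda_{u'}u')^T(u-u')=(\lambda_u-\lambda_{u'})(1-u^Tu').
\]
So $\lambda_u$ takes a single value $\lambda^\pm$ on $S^\pm$, and $\lambda^+\ne\lambda^-$. Subtracting the stationarity equations shows that $V^\pm$ lies in $\ker(Q-\lambda^\pm I)$. This proves the claim. Since $\range\Cov(Z^\pm)\subseteq V^\pm$, the two ranges are orthogonal.

For uniqueness, let $R^\pm=\operatorname{span}\{\hat u:u\in S^\pm\}$, which contains the range of $Z^\pm$ for every minimizer. A vector of $R^\pm$ with last coordinate zero lies in $V^\pm\times\{0\}$. Hence the last coordinate is injective on $R^+\cap R^-$.

Two minimizers differ by the same symmetric matrix $\Delta$ in both components, and $\range\Delta\subseteq R^+\cap R^-$. Their costs agree, so $\Delta_4=0$. If $\Delta$ were nonzero, it would equal $\pm pp^T$ for a vector $p$ with nonzero last coordinate, contradicting $\Delta_4=0$.

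Finally, let $Z_l\to Z$. The minimizers for $Z_l$ are bounded, and each of their limit points is a minimizer for $Z$ because $N$ is continuous. By uniqueness they converge.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:data}]
On $\mathcal U$ we have $\sum_{i=1}^d\big(\sigma(e_i^Tu)+\sigma(-e_i^Tu)-2\sigma(0)\big)=2a$, which gives $v$. Consequently $v^T\mathcal AZ=Z_4$ on $\mathcal L$.

Let $\Delta=Z-Z_W$, so that $\mathcal A\Delta=0$. Then $\Delta_4=0$, and the samples $\pm e_i$ give $\Delta_2=0$. Thus $M=\Delta_1$ satisfies $x_i^TMx_i=0$ for all samples.

The polynomial $\phi(t)^TM\phi(t)$ has degree at most $2d-2$ and has $2d-1$ roots, so it is zero. The remaining samples show in the same way that $\phi(\omega t)^TM\phi(t)$ is identically zero for $\omega=2,3$. By symmetry of $M$ this also holds for $\omega=\frac12,\frac13$.

Suppose that $M\ne0$. Index its rows and columns by $0,\dots,d-1$, and let $l$ be the least value of $i+j$ with $M_{ij}\ne0$. The nonzero polynomial $\sum_iM_{i,l-i}\,\omega^i$ has the five positive roots $\frac13,\frac12,1,2,3$. By Descartes' rule of signs, the set $I=\{i:M_{i,l-i}\ne0\}$ has at least six elements.

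The set $I$ is invariant under $i\mapsto l-i$. The principal submatrix on $I$ vanishes above its antidiagonal and has no zero on that antidiagonal, so it is nonsingular. Its leading $3\times3$ block is zero. A nonsingular quadratic form that vanishes on a three-dimensional subspace has at least three negative eigenvalues. Hence $M$ is negative definite on a three-dimensional subspace, which contains a nonzero $x\in W^\perp$. Then $x^TZ_1x=x^TMx<0$, contradicting $Z\succeq0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
View $g$ as a function of an orthonormal basis $B\in\R^{d\times2}$. It is $2L$-Lipschitz in the Frobenius norm. Extend it to all of $\R^{d\times2}$ by $\bar g(M)=\min_B\big(g(B)+2L\|M-B\|_F\big)$. The extension is $2L$-Lipschitz, and it is invariant under right multiplication by orthogonal $2\times2$ matrices.

Let $\Omega\in\R^{d\times m}$ have independent $\mathcal N(0,1/d)$ entries, and let $O$ be its polar factor, a uniformly random isometric embedding. By \cite[Theorem 4.6.1]{Ver}, $\E\|\Omega-O\|_\op\le K\sqrt{m/d}$. For $A\in\R^{m\times2}$ with orthonormal columns, put $\xi_A=\bar g(\Omega A)$. Then
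\begin{align}\label{eq:compare}
|\xi_A-g(OA)|\le2\sqrt2\,L\,\|\Omega-O\|_\op .
\end{align}

Consider two such matrices $A$ and $A'$. Multiply $A'$ on the right by the orthogonal matrix that brings it closest to $A$. This leaves $\xi_{A'}$ unchanged, does not increase $\|A-A'\|_F$, and makes $A^TA'$ symmetric. The matrices $A_1=(A+A')/2$ and $A_2=(A-A')/2$ then satisfy $A_1^TA_2=0$, so $\Omega A_1$ and $\Omega A_2$ are independent.

Given $\Omega A_1=M$, the increment $\xi_A-\xi_{A'}$ is therefore distributed as $\bar g(M+\Omega'A_2)-\bar g(M-\Omega'A_2)$, where $\Omega'$ is a copy of $\Omega$. This function of $\Omega'$ is odd and $2L\|A-A'\|_F$-Lipschitz. Gaussian concentration gives
\[
\Pr\big(|\xi_A-\xi_{A'}|>t\big)\le2\exp\Big(-\frac{d\,t^2}{8L^2\|A-A'\|_F^2}\Big).
\]

The index set lies in a ball of radius $\sqrt2$ in $\R^{2m}$, so it has $\eta$-nets of size $(K/\eta)^{2m}$ for $0<\eta\le3$. Dudley's inequality \cite[Theorem 8.1.3]{Ver} yields $\E\max_A(\xi_A-\xi_{A_0})\le KL\sqrt{m/d}$ for any fixed $A_0$. The matrices $OA$ run over the bases of all planes in the uniformly random subspace $\range O$, and $OA_0$ spans a uniformly random plane. Applying \eqref{eq:compare} twice completes the proof.
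\end{proof}

\end{document}
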